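# Where a QP-free feasible method needs linear independence, and how to do without it

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which parts of the QP-free feasible method of Qi and Qi depend on linear independence of the active gradients. Two safeguards remove this assumption without changing the linear systems. If the multiplier estimates may decrease only in proportion to the step size, every accumulation point satisfying the constant rank condition is a KKT point. If the step is also shortened when the linear system has a very large solution, and the constraint gradients are locally Lipschitz, every accumulation point is a Fritz John point. Both results assume bounded Hessian estimates that are uniformly positive definite or regularized by the KKT residual. Convex examples show that the original method can fail under constant rank, and that the first safeguard alone can fail under Slater's condition. The smoothed variant of Zhang, Li and Zhao fails even with one linear constraint.

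## 1. Introduction

Let $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ be continuously differentiable, and consider

$$\min f(x)\quad\text{s.t.}\quad G(x)=(g_1(x),\dots,g_m(x))^T\le0. \tag{NLP}$$

Write $s_i=-g_i$, $a_i=\nabla s_i$ and $A=(a_1,\dots,a_m)$. A feasible point $x^*$ with active set $I_*$ is a KKT point if $\nabla f(x^*)$ is a nonnegative combination of the $a_i(x^*)$, $i\in I_*$. We use three constraint qualifications at $x^*$.

- **LICQ:** the $a_i(x^*)$, $i\in I_*$, are linearly independent.
- **CRCQ** (constant rank [5]): for each $J\subset I_*$, the rank of $\{a_i(x)\}_{i\in J}$ is constant near $x^*$.
- **MFCQ:** some $h$ satisfies $a_i(x^*)^Th>0$ for all $i\in I_*$.

Linear constraints always satisfy CRCQ. A feasible point is a Fritz John point if it is a KKT point or MFCQ fails there.

We first review earlier work. The method of Panier, Tits and Herskovits [8] keeps the iterates strictly feasible and decreases $f$, using a few linear systems with a common matrix. Qi and Qi [10] built this matrix from the Fischer–Burmeister function and proved that accumulation points are KKT points. Their theorem assumes LICQ, as do those for later methods of the family [2,3] and for the recent strictly feasible framework [6]. Fritz John points can be reached without LICQ by other means, such as linear programming subproblems [13] or trust-region steps on a barrier function [4].

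Without LICQ, the matrix becomes singular at the boundary. Zhang, Li and Zhao [16] therefore smooth the Fischer–Burmeister function and regularize the Hessian estimate. They assert convergence to KKT points with no constraint qualification [16, Theorem 4.5]; see also [9]. Some qualification is needed, since the classical problem $\min\{u:0\le v\le u^3\}$ meets their assumptions and has no KKT point.

This raises a question. Is the singular matrix really the obstacle, and if not, which parts of the iteration use LICQ? We show that the matrix can be left alone. It suffices to add a safeguard (S1) to the multiplier update and a safeguard (S2) to the line search. The table records whether all accumulation points must be KKT points under each qualification.

| Method | LICQ | CRCQ | MFCQ |
|---|---|---|---|
| Smoothed method [16] | no (Theorem 5.1) | no | no |
| Qi–Qi method | yes [10] | no (Theorem 5.2) | no |
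| Qi–Qi with (S1) | yes | yes (Theorem 4.4) | no (Theorem 5.3) |
| Qi–Qi with (S1), (S2) | yes | yes | yes (Theorem 4.5) |

Our positive results use assumption (A) of Section 3 on the Hessian estimates, and Theorem 4.5 also needs locally Lipschitz constraint gradients. Assumption (A) admits the regularization of [16]. Thus both LICQ and uniform positive definiteness can be removed, as that paper intended.

Section 2 states the algorithm, and Section 3 shows that it is well defined. Section 4 proves the convergence theorems. Section 5 gives the counterexamples, and Section 6 concludes.

## 2. Algorithm

Let $\Phi_0(x,\lambda)$ be the KKT residual consisting of $\nabla f-A\lambda$ and the numbers $\sqrt{s_i^2+\lambda_i^2}-s_i-\lambda_i$. At a strictly feasible $x^k$ with multiplier estimate $\mu^k>0$, put

$$r_i=\sqrt{s_i^2+(\mu_i^k)^2+2\epsilon_k^2},\qquad \xi_i=1-\frac{s_i}{r_i},\qquad \eta_i=-\sqrt{2\Big(1-\frac{\mu_i^k}{r_i}\Big)}.$$

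With $B_k=H_k+b_kI_n$, every direction is obtained from a system

$$\begin{pmatrix}B_k&\nabla G\\ \operatorname{diag}(\xi)\nabla G^T&\operatorname{diag}(\eta)\end{pmatrix}\begin{pmatrix}d\\ \lambda\end{pmatrix}=-\begin{pmatrix}\nabla f\\ \operatorname{diag}(\xi)\,p\end{pmatrix}. \tag{1}$$

The Qi–Qi method has $\epsilon_k=b_k=0$. The smoothed method has

$$\epsilon_k=\|\Phi_0(x^k,\bar\lambda^k)\|^\nu,\qquad b_k=\bar b\min\{1,\|\Phi_0(x^k,\bar\lambda^k)\|^\nu\},\qquad \bar b\in(0,1). \tag{2}$$

Below, $e$ is the vector of ones and $\lambda_-=\max\{-\lambda,0\}$. Powers, maxima and minima of vectors are componentwise.

**Algorithm 2.1.**

*Step 0. Initialization.* Fix $\alpha\in(0,\frac12)$, $\beta,\theta\in(0,1)$, $\nu>2$ and $\bar\mu\in(0,\infty)$. Take a strictly feasible $x^0$ and $0<\mu^0=\bar\lambda^0\le\bar\mu e$.

*Step 1. Direction.* Stop if $\nabla f(x^k)=0$. Otherwise solve (1) with $p=0$ for $(d^{k0},\lambda^{k0})$, and with $p=(\lambda^{k0}_-)^3$ for $(d^{k1},\lambda^{k1})$. Put

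$$N_k=-\nabla f^Td^{k1},\qquad \tau_k=\frac{(1-\theta)N_k}{\|d^{k1}\|^{-\nu}+|e^T\lambda^{k0}|},\qquad p^k=(\lambda^{k0}_-)^3+\tau_ke .$$

Solve (1) with $p=p^k$ for $(d^k,\lambda^k)$.

*Step 2. Correction.* Let $\hat d^k$ minimize $\hat d^TH_k\hat d$ subject to

$$s_i(x^k+d^k)+a_i(x^k)^T\hat d=\psi_k\qquad\text{for all } i \text{ with }\lambda_i^k\ge s_i(x^k). \tag{3}$$

Here $\psi_k\ge\min\{\|d^k\|^2,\|d^k\|^3\}$. Use $\hat d^k=0$ if (3) is inconsistent or the minimizer is longer than $d^k$.

*Step 3. Line search.* Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ for which $x(t)=x^k+td^k+t^2\hat d^k$ is strictly feasible and $f(x(t))\le f(x^k)+\alpha t\nabla f^Td^k$.

*Step 4. Update.* Set $x^{k+1}=x(t_k)$, $\bar\lambda^{k+1}=\min\{\lambda^{k0},\bar\mu e\}$ and

$$\mu^{k+1}=\min\{\max\{\lambda^{k0},\|d^k\|e\},\bar\mu e\}. \tag{4}$$

Choose $H_{k+1}$ and return to Step 1.

By linearity of (1), Step 1 gives the same direction as the combination formed in [10,16]. We need only the stated lower bound on their $\psi_k$.

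The two safeguards are as follows.

**(S1)** Replace (4) by $\mu^{k+1}=\min\{\max\{\lambda^{k0},\|d^k\|e,(1-t_k)\mu^k\},\bar\mu e\}$.

**(S2)** In Step 3, also require $t\,\|(d^k,\lambda^k)\|^3\le K$, where $K>0$ is any fixed number.

**Remark 2.2.** Neither safeguard needs another linear system. Neither changes an iteration that accepts $t_k=1$ and has $\|(d^k,\lambda^k)\|^3\le K$. In particular, a superlinearly convergent run consisting of such iterations is unchanged.

## 3. Implementation of the algorithm

We make the following assumption.

**(A)** The $H_k$ are symmetric, positive definite and bounded. Either $b_k$ is given by (2), or $b_k=0$ and the $H_k$ are uniformly positive definite.

The index $k$ is often omitted, and then $d^0,\lambda^0,d^1$ stand for $d^{k0},\lambda^{k0},d^{k1}$. Put $w_i=-\xi_i/\eta_i>0$, $W=\operatorname{diag}(w)$ and $M=B+AWA^T$.

**Lemma 3.1.** *The algorithm is well defined, with or without the safeguards. At every nonterminal iterate,*

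$$N=(d^0)^TBd^0+\sum_i\frac{(\lambda_i^0)^2}{w_i}+\sum_i(\lambda_i^0)_-^4>0,\qquad \nabla f^Td^k\le-\theta N. \tag{5}$$

**Proof.** System (1) is equivalent to

$$Bd+\nabla f=A\lambda,\qquad \lambda_i=w_i(p_i-a_i^Td). \tag{6}$$

Hence $d=M^{-1}(AWp-\nabla f)$, $\lambda^0=WA^TM^{-1}\nabla f$ and $\nabla f^Td=\nabla f^Td^0+p^T\lambda^0$. Taking $p=0$ in (6) and multiplying by $d^0$ gives $-\nabla f^Td^0=(d^0)^TBd^0+\sum_i(\lambda_i^0)^2/w_i$. These identities give the formula for $N$, and $d^0\neq0$ because $\nabla f\neq0$.

Next, $\nabla f^Td^k=-N+\tau e^T\lambda^0\le-\theta N$. So all small $t$ pass Step 3 and (S2), and $\mu^{k+1}>0$. ∎

**Lemma 3.2.** *If a feasible $x^*$ is not a KKT point, then the $B_k$ are uniformly positive definite for $x^k$ near $x^*$.*

**Proof.** Otherwise $b_k$ is given by (2), and $\Phi_0(x^k,\bar\lambda^k)\to0$ along iterates tending to $x^*$. The $\bar\lambda^k$ are bounded above by construction. Along these iterates they are bounded below, because $\sqrt{s^2+\lambda^2}-s-\lambda\ge-\lambda$. Any limit is a KKT multiplier at $x^*$, a contradiction. ∎

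When $\epsilon_k=0$, direct calculation gives

$$w_i=\frac{\mu_i}{s_i}\,\vartheta\Big(\frac{s_i}{\mu_i}\Big),\qquad \vartheta(t)=\big(\sqrt{1+t^2}-t\big)\sqrt{\frac12+\frac1{2\sqrt{1+t^2}}}. \tag{7}$$

The function $\vartheta$ is analytic, $\vartheta(0)=1$, and $0<\vartheta\le1$ on $[0,\infty)$.

## 4. Global convergence

In this section $\epsilon_k=0$, (A) holds, and the run is infinite. We suppose that an accumulation point $x^*$ is not a KKT point and work toward a contradiction. The letters $c,C$ denote positive constants independent of $k$.

Near $x^*$, the matrices $B$ and $B^{-1}$ are bounded. By (7), so are the $w_i$ with $i\notin I_*$.

Our first lemma shows that under CRCQ the singularity of (1) does not make the directions large. It is a version of the bound of Stewart [11] and Todd [12] on scaled projections; rank-preserving perturbations are studied in [15].

**Lemma 4.1.** *If CRCQ holds at $x^*$, then $\|M^{-1}AW\|\le C$ for $x^k$ near $x^*$.*

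**Proof.** The columns with $i\notin I_*$ are bounded. Let $p$ be supported on $I_*$, and put $d=M^{-1}AWp$ and $\tilde B=B+\sum_{i\notin I_*}w_ia_ia_i^T$. Then

$$\tilde Bd=\sum_{i\in I_*}w_i(p_i-a_i^Td)\,a_i .$$

By Carathéodory's theorem for cones, $\tilde Bd=\sum_{i\in J}\Lambda_ia_i$, where $J\subset I_*$, the $a_i(x^k)$ with $i\in J$ are independent, and $\Lambda_i(p_i-a_i^Td)\ge0$. By CRCQ these gradients are also independent at $x^*$, so $\|\Lambda\|\le C\|d\|$. Therefore

$$c\|d\|^2\le d^T\tilde Bd\le\sum_{i\in J}\Lambda_ip_i\le C\|d\|\|p\|.\qquad∎$$

**Lemma 4.2.** *If CRCQ holds at $x^*$, then for strictly feasible $x\to x^*$ there are vectors $y(x)\to0$ such that $a_i(x)^Ty(x)=(1+o(1))s_i(x)$ for all $i\in I_*$.*

**Proof.** List $I_*$ in order of increasing $s_i(x)$. Put an index in $J$ if its gradient at $x^*$ is independent of those already selected. Let $y$ be the least-norm solution of $a_i(x)^Ty=s_i(x)$, $i\in J$. Then $y\to0$.

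Let $j\in I_*\setminus J$, and let $J'$ consist of the members of $J$ listed before $j$. By the constant rank theorem, $s_j=\varphi(s_{J'})$ near $x^*$ for a $C^1$ function $\varphi$ with $\varphi(0)=0$. Thus

$$a_j^Ty=\nabla\varphi(s_{J'})^Ts_{J'}=s_j+o(\|s_{J'}\|)=s_j+o(s_j),$$

since $0<s_i\le s_j$ for $i\in J'$. Only finitely many pairs $(j,J')$ occur. ∎

Write $\underline s(x)=\min_{i\in I_*}s_i(x)$.

**Lemma 4.3.** *Suppose that CRCQ or MFCQ holds at $x^*$. There is a closed ball $\mathcal U$ about $x^*$ such that, on $\mathcal K=\{k:x^k\in\mathcal U\}$:*

1. *$\nabla f^Td^k\le-c$, $\|d^k\|\ge c$ and $c\le\tau_k\le p_i^k\le C\tau_k$;*
2. *$\sum_{k\in\mathcal K}t_k<\infty$;*
3. *$I_*\ne\emptyset$ and $\underline s(x^k)\to0$.*

**Proof.** Let $\ell=\|\lambda^0_-\|_\infty$. Near $x^*$ we have

$$\|\lambda^0\|\le C(1+\ell). \tag{8}$$

Under CRCQ this follows from Lemma 4.1 by transposition. Under MFCQ, note that $A\lambda^0=Bd^0+\nabla f$ and the $\lambda_i^0$ with $i\notin I_*$ are bounded, and multiply by the MFCQ vector $h$.

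Suppose $N\to0$ along iterates tending to $x^*$. By (5), $d^0\to0$, $\ell\to0$, and $\lambda_i^0\to0$ for $i\notin I_*$. By (8), a subsequence of $\lambda^0$ converges, and its limit is a KKT multiplier. This is impossible, so $N\ge c$ on some ball $\mathcal U$. It follows that $\|d^1\|,\|d^k\|\ge c$. Since also $N\ge\ell^4$, we have $N\ge c(1+\ell)^4$, and (8) gives $\tau\ge c(1+\ell)^3$. This proves part 1.

Part 2 holds because $f(x^k)$ decreases to $f(x^*)$, and decreases by at least $\alpha ct_k$ when $k\in\mathcal K$.

If part 3 fails, all slacks are bounded away from zero on an infinite subset of $\mathcal K$. There $W$, $\lambda^0$, $\tau$, $d^k$ and $\lambda^k$ are bounded. Hence all $t$ below a fixed threshold pass Step 3 and (S2), contradicting part 2. ∎

**Theorem 4.4.** *Assume (A), and run Algorithm 2.1 with $\epsilon_k=0$ and (S1), with or without (S2). Then every accumulation point at which CRCQ holds is a KKT point. In particular, this covers all problems with linear constraints.*

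**Proof.** Suppose that such a point $x^*$ is not a KKT point. By Lemma 4.1, $\lambda^0$, $d^1$, $\tau$, $p^k$ and $d^k$ are bounded on $\mathcal K$. So $\|x^{k+1}-x^k\|\le Ct_k$ there. By Lemma 4.3(2), the run never leaves $\mathcal U$ after a sufficiently late iterate close to $x^*$. Hence $x^k\to x^*$ and $\sum_kt_k<\infty$.

Choose $k_0$ with $t_j<1$ for $j\ge k_0$. By (S1), $\mu_i^k/\prod_{k_0\le j<k}(1-t_j)$ is nondecreasing, and it is bounded. Thus $\mu^k\to\mu^*>0$. By (7), $w_is_i\to\mu_i^*$ for $i\in I_*$.

Multiply the first equation of (6) by the vector $y(x^k)$ of Lemma 4.2. The left side and the inactive terms tend to zero, which leaves

$$\sum_{i\in I_*}\mu_i^*\,(p_i^k-a_i^Td^k)\to0.$$

Put $\Psi=\sum_{i\in I_*}\mu_i^*s_i$. Since $p_i^k\ge c$, we have $\nabla\Psi(x^k)^Td^k\ge c$ for large $k$, and so

$$\Psi(x^{k+1})-\Psi(x^k)=t_k\big(\nabla\Psi(x^k)^Td^k+o(1)\big)>0.$$

This contradicts $0<\Psi(x^k)\to0$. ∎

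Under MFCQ alone the directions may be unbounded. We then replace $\Psi$ by a geometric mean of the slacks, which will also control the distance travelled. Related logarithmic potentials are used for affine scaling [14] and for Hessian gradient flows [1].

**Theorem 4.5.** *Assume (A), and let the $\nabla g_i$ be locally Lipschitz. Run Algorithm 2.1 with $\epsilon_k=0$, (S1) and (S2). Then every accumulation point is a Fritz John point. It is a KKT point if MFCQ holds there.*

**Proof.** Suppose that MFCQ holds at $x^*$ with vector $h$, and that $x^*$ is not a KKT point. All $o(\cdot)$ terms refer to $k\to\infty$ in $\mathcal K$. A superscript $+$ denotes the next iterate.

*(a) Size of a step.* By (6) and the Cauchy–Schwarz inequality,

$$E:=d^TBd+\sum_i\frac{\lambda_i^2}{w_i}=p^T\lambda-\nabla f^Td\le\sqrt E\,\Big(\nabla f^TB^{-1}\nabla f+\sum_iw_ip_i^2\Big)^{1/2}.$$

By (7) and Lemma 4.3, $E\le C\tau^2/\underline s$. Therefore

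$$\|\lambda\|\le\frac{C\tau}{\underline s},\qquad 1+\|d\|+\sum_{i\notin I_*}|\lambda_i|\le\frac{C\tau}{\sqrt{\underline s}}. \tag{9}$$

Since $t\to0$, (S2) gives

$$t\|(d,\lambda)\|\le Ct^{2/3}=o(1),\qquad t\|d\|^2=o(1). \tag{10}$$

In particular $x^+-x\to0$ and $\underline s(x^+)\to0$. Put $\chi=\min\{1,t\tau/\underline s\}$. Using (9) when $\chi<1$ and (10) when $\chi=1$, we obtain

$$t\|\lambda\|\le C\chi,\qquad t\Big(1+\|d\|+\sum_{i\notin I_*}|\lambda_i|\Big)=o(\chi). \tag{11}$$

By (10) and the Lipschitz assumption, $s_i^+=s_i+ta_i^Td+o(t)$. So (6) and $p_i\geq\tau\ge c$ give, for large $k$,

$$s_i^+\ge(1-\zeta_i)s_i+\tfrac12t\tau,\qquad \zeta_i=\frac{t\lambda_i}{w_is_i},\quad i\in I_*. \tag{12}$$

*(b) Blocks with almost constant multipliers.* Let $\delta>0$ be a number to be fixed in (c). The constants $c,C$ will not depend on it. Shrink $\mathcal U$ so that $s_i\le\delta$ and $\|a_i-a_i(x^*)\|\le\delta$ on $\mathcal U$ for $i\in I_*$.

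By (10), there are arbitrarily large $k_0$ with both $x^{k_0-1}$ and $x^{k_0}$ arbitrarily close to $x^*$. Let $k_1\le\infty$ be the first later index outside $\mathcal K$. For $k_0\le k<k_1$ we have $\mu^k\ge\min\{\|d^{k-1}\|,\bar\mu\}e\ge ce$.

By (S1), the total decrease of each $\mu_i^k$ on this range is at most $\bar\mu\sum t_k\le\bar\mu$. Its total variation is therefore at most $3\bar\mu$. So the range splits into at most $1+3m\bar\mu/\delta$ consecutive blocks, on each of which $\mu^k$ stays within $\delta$ of its first value $\hat\mu$. On one block define

$$\omega_i=\hat\mu_i\,a_i(x^*)^Th\in[c,C],\qquad P=\prod_{i\in I_*}s_i^{\,\omega_i/\sum_j\omega_j}.$$

Near $x^*$ we have $\underline s\le P\le\underline s^{\,c}$.

*(c) The mean $P$ increases.* By (7), $\omega_i/(w_is_i)=a_i^Th+O(\delta)$. Multiplying (6) by $h$ and using (11) gives

$$\sum_{i\in I_*}\omega_i\zeta_i=t\,h^T\Big(Bd+\nabla f-\sum_{i\notin I_*}\lambda_ia_i\Big)+O(\delta\chi)=o(\chi)+O(\delta\chi).$$

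Moreover $\zeta_i=o(1)$ and $|\zeta_i|\le C\chi$. From (12),

$$\log\frac{s_i^+}{s_i}\ge-\zeta_i-\zeta_i^2+\log\Big(1+\frac{t\tau}{4s_i}\Big).$$

The last term is nonnegative, and it is at least $\chi/5$ for the smallest slack. Sum with weights $\omega_i$. Fixing $\delta$ small and then taking $k_0$ large, we get

$$\log(P^+/P)\ge c\chi,\qquad\text{hence}\qquad\sqrt{P^+}-\sqrt P\ge c\chi\sqrt{P^+}. \tag{13}$$

*(d) The run cannot leave.* If $\chi<1$, then (9) gives $t\|d\|\le C\chi\sqrt{\underline s}\le C\chi\sqrt{P^+}$. If $\chi=1$, then $P^+\ge ct$ by (12), and (10) gives $t\|d\|\le C\sqrt{P^+}$. In both cases (13) yields

$$\|x^+-x\|\le C\big(\sqrt{P^+}-\sqrt P\big).$$

This telescopes on each block. The total distance travelled from $k_0$ to $k_1$ is thus at most

$$C\,(1+3m\bar\mu/\delta)\sup_{k\in\mathcal K,\ k\ge k_0}\underline s(x^{k+1})^{c/2},$$

which tends to zero as $k_0\to\infty$. So $k_1=\infty$ for a suitable $k_0$, and the last block is infinite. On that block $P$ is positive and increasing, while $P\le\underline s^{\,c}\to0$. This is a contradiction. ∎

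## 5. Counterexamples

Throughout this section the parameters of Step 0 are arbitrary and $H_k=I_n$. In the first two examples this is the exact Hessian of the Lagrangian, and it is also what the BFGS update produces from $H_0=I_n$.

**Theorem 5.1.** *Let $L=192/\theta$, and apply the smoothed method (2) to*

$$\min\ \tfrac12(u+L)^2+\tfrac12z^2\quad\text{s.t.}\quad u\ge0.$$

*If $0<u^0<\theta/12$, $3<z^0<4$ and $\mu^0\le2L$, then the iterates converge to a point with $z\ge2$. This is not a KKT point.*

**Proof.** Assume inductively that $u\le u^0$, $2<z<4$ and $\mu\le2L$. Since $z$ is a component of $\Phi_0$, we have $\epsilon\ge1$. From $\xi\le1$ and $\eta^2\ge(u^2+2\epsilon^2)/r^2$ we get $w\le1+\mu$.

Put $b=1+b_k\le2$ and $\varphi=u+L$. Then $b+w\le3L$ and

$$\lambda^0=\frac{w\varphi}{b+w}>0,\qquad N=\frac{\varphi^2}{b+w}+\frac{z^2}b,\qquad d_z=-\frac zb.$$

As $\tau\le(1-\theta)N/\lambda^0$,

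$$-\varphi\le d_u=\frac{w\tau-\varphi}{b+w}\le-\frac{\theta\varphi}{b+w}+\frac{16}L\le-\frac\theta4.$$

Thus $1<\|d\|\le2L$, and the next $\mu$ is at most $2L$. If (3) contains an equation, it forces $\hat d_u=\psi-u-d_u>\|d\|$. So $\hat d=0$ in all cases.

Consequently $u$ decreases by at least $\theta t_k/4$ at each step, and $\sum_{j\le k} t_j\le4u^0/\theta<1/3$. Hence $z$ decreases but stays above $z^0(1-\sum_{j\le k} t_j)>2$. This completes the induction. ∎

In the next example the multipliers oscillate and drive the iterates into a degenerate edge. The use of a self-similar cycle is in the spirit of Mascarenhas' example for affine scaling [7].

**Theorem 5.2.** *There is a strongly convex quadratic program, with three variables and four linear constraints, on which the Qi–Qi method with $\mu^0=\bar\mu e$ converges to a non-KKT point from infinitely many strictly feasible starting points.*

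**Proof.** For $x=(u,v,z)$ and parameters $\delta,\sigma,\gamma\in(0,1)$, let

$$f=\tfrac12\|x\|^2+\delta^2u+\delta^3v+\delta^5z,$$
$$s_1=\sigma(u-\gamma v),\qquad s_2=\sigma(v-u/2),\qquad s_3=u,\qquad s_4=v/\delta.$$

The origin is not a KKT point, because $\partial f/\partial z\ne0$ there. We construct runs converging to it. Regard the $a_i$ as planar vectors. They are positive multiples of

$$n_1=(1,-\gamma),\quad n_2=(-\tfrac12,1),\quad n_3=(1,0),\quad n_4=(0,1).$$

*(a) Magnification.* Write $x=\rho Y$ with $Y=(X,Z)$ and $X=(U,V)$. Put $\tilde w_i=\rho w_i$, $\tilde M=\rho I_2+\sum_i\tilde w_ia_ia_i^T$ and $q=(\delta^2,\delta^3)+\rho X$. Then

$$\lambda_i^0=\tilde w_ia_i^T\tilde M^{-1}q,\qquad d=(D,\,-\delta^5-\rho Z),\qquad D=\tilde M^{-1}\Big(\sum_i\tilde w_ip_ia_i-\rho q\Big).$$

By (7), these expressions extend analytically to $\rho=0$ and to $\sigma=0$. At $\rho=0$ they are independent of $Z$ and homogeneous of degree zero in $X$. At $\rho=\sigma=0$,

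$$\tilde w_ia_i=\frac{\mu_in_i}{n_i^TX},\qquad \tilde M^{-1}=\operatorname{diag}\Big(\frac U{\mu_3},\frac{\delta V}{\mu_4}\Big). \tag{14}$$

*(b) Two iterations at $\rho=\sigma=0$.* Fix a power $\kappa$ of $\beta$ with $\kappa<1-\beta$. Let $X'=(U',V')$ range over a small closed disc $\mathcal D$ about $(\kappa,1)$, and let $h\in[\beta/2,2]$. Determine $\gamma$ by

$$n_1^TX'=h\,\delta^{10+5\nu}.$$

The following estimates hold as $\delta\to0$, uniformly in $(X',h)$.

First take $X=(1,1)$ and $\mu=\bar\mu e$. By (14),

$$\lambda^0=\Big(\frac{\delta^2-\gamma\delta^4}{1-\gamma},\ 2\delta^4-\delta^2,\ \delta^2,\ \delta^4\Big).$$

Hence $(\lambda_2^0)_-^3\sim\delta^6$, $\|d^1\|\sim\delta^5$, $N\sim\delta^8$ and $\tau=O(\delta^{18})$. The planar direction is

$$D_A=\delta^6\big((-1,0)+o(1)\big).$$

We have $\|d\|\sim\delta^5$, so (4) gives $\mu'=(\lambda_1^0,\|d\|,\delta^2,\delta^4)$.

Next take the point $X'$ with multipliers $\mu'$. Now $\tilde M^{-1}q=X'$, so $\lambda^0=\mu'>0$. Thus $d^1=(0,0,-\delta^5)$ and $\tau\sim(1-\theta)\delta^{10+5\nu}$. The first constraint dominates the sum defining $D$, and the planar direction is

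$$D_B=\frac{F(X')}{h\delta}\big((0,-1)+o(1)\big),\qquad F(X')=\frac{(1-\theta)U'}{1-U'/V'}.$$

Its norm exceeds $\bar\mu$, so (4) returns $\mu=\bar\mu e$.

*(c) Closing the cycle.* Keep $X=(1,1)$, and define $T_A,T_B>0$ by $T_AD_A+T_BD_B=(\kappa-1)X$. Then

$$X+T_AD_A=(\kappa,1)+o(1),\qquad hT_A/T_B\sim F(X')\,\delta^{-7}.$$

Choose an integer $j$ with $\beta^jF(\kappa,1)\delta^{-7}\in[\beta,1]$. For small $\mathcal D$ and then small $\delta$, the continuous map

$$(X',h)\mapsto\big(X+T_AD_A,\ \beta^jhT_A/T_B\big)$$

sends $\mathcal D\times[\beta/2,2]$ into its interior.

Fix such a $\delta$. Then fix $\sigma>0$ so small that this property and the strict sign and order relations in (b) persist. We also require $a_i^TD<\tau$ for $i=1,2$ in both iterations, which is possible since $a_1,a_2=O(\sigma)$. Brouwer's theorem gives a fixed point, and thereby a value of $\gamma$, for which

$$X'=X+T_AD_A,\qquad \kappa X=X'+\beta^jT_AD_B. \tag{15}$$

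Both steps in (15) end strictly inside the feasible cone. Lengthening either by the factor $1/\beta$ leaves the cone. Indeed, the first then gives $n_1^TX+(n_1^TX'-n_1^TX)/\beta<0$. The second gives $V=1-(1-\kappa)/\beta+o(1)<0$.

*(d) A true run.* Put $Y^*=\big(X/T_A,\ (1+\beta^j)\delta^5/(1-\kappa)\big)$. Let $d_A$ be the direction at $\rho Y$ with $\mu=\bar\mu e$. Let $d_B$ be the direction at $\rho(Y+d_A)$ with the updated multipliers. Define

$$\mathcal T(Y,\rho)=\kappa^{-1}(Y+d_A+\beta^jd_B).$$

By (15), $\mathcal T(Y^*,0)=Y^*$. The map is $C^1$ near $(Y^*,0)$, because none of $\lambda_i^0$, $e^T\lambda^0$, $d^1$, $d$ vanishes and the first update has no ties.

Let $Y$ be near $Y^*$ and let $\rho$ be a small power of $\beta$. By (6), $\lambda_i\to+\infty$ as $\rho\to0$ for $i=1,2,3$ in the first iteration, and for $i=1,2,4$ in the second. So (3) asks for a point where $s_1$, $s_2$ and one of $s_3,s_4$ all equal $\psi>0$. But $s_1=s_2=\psi$ implies $s_3,s_4>\psi/\sigma$. Hence $\hat d=0$.

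The descent test holds for small steps. By (c), the accepted step sizes are therefore exactly $\rho$ and $\beta^j\rho$. So two iterations take $(\rho Y,\bar\mu e)$ to $(\kappa\rho\,\mathcal T(Y,\rho),\bar\mu e)$.

It remains to solve $Y_{l+1}=\mathcal T(Y_l,\kappa^l\rho_0)$ with all $Y_l$ near $Y^*$. We use Perron's argument. Let $J=\partial_Y\mathcal T(Y^*,0)$, and choose $\kappa'\in(\kappa,1)$ that is not the modulus of an eigenvalue of $J$. Give sequences the norm $\sup_{l\ge0}(\kappa')^{-l}\|y_l\|$.

The operator $(y_l)\mapsto(y_{l+1}-Jy_l)$ has a bounded right inverse $\mathcal R$. It is obtained by summing forward on the spectral subspace of $J$ inside the circle of radius $\kappa'$, and backward on the complementary one. For small $\rho_0$, the map

$$(y_l)\mapsto\mathcal R\big(\mathcal T(Y^*+y_l,\kappa^l\rho_0)-Y^*-Jy_l\big)$$

is a contraction of a ball of radius $O(\rho_0)$. Its fixed point gives $Y_l=Y^*+y_l$. Every sufficiently small power $\rho_0$ of $\beta$ thus yields a run converging to the origin. ∎

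In the last example the multipliers are constant, and the failure comes from long steps along a curved boundary.

**Theorem 5.3.** *There is a convex problem with two quadratic constraints, compact level sets and a Slater point that has the following property. From an open set of starting points, the Qi–Qi method with $\mu^0=\bar\mu e$ converges to a non-KKT point, with or without (S1).*

**Proof.** Let $x=(y,z)$ with $y=(u,v)$, and take

$$f=\tfrac12z^2,\qquad s_1=v-\|y\|^2,\qquad s_2=\Gamma\big(v-(1-\kappa)\|y\|^2\big).$$

The constraints describe two tangent discs, and $s_1>0$ implies $s_2>0$. Put $Q=16/\beta^2+4$, and fix $\kappa>0$ with $1-\kappa(3+\sqrt Q)>\sqrt{1-1/Q}$. We will choose $\Gamma$ large and then $R_0$ small. Consider states satisfying

$$0<R:=\|y\|<R_0,\qquad s_1=q\kappa^2R^2\ \text{ with }0<q<Q,\qquad 1<z<3,\qquad\mu=\bar\mu e. \tag{16}$$

The estimates below are uniform on (16) as $R\to0$.

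Here $\lambda^0=0$, $d_z=-z$ and $\tau=(1-\theta)z^{2+\nu}$. Put $n_1=(0,1)-2y$ and $n_2=n_1+2\kappa y$. By (6), the planar direction is $D=\Lambda_1n_1+\Lambda_2n_2$, where $\Lambda=(\lambda_1,\Gamma\lambda_2)$ solves

$$n_1^TD+e_1\Lambda_1=\tau,\qquad n_2^TD+e_2\Lambda_2=\tau/\Gamma,$$
$$e_1=\frac1{w_1}\sim\frac{q\kappa^2R^2}{\bar\mu},\qquad e_2=\frac1{\Gamma^2w_2}\sim\frac{\kappa(1+q\kappa)R^2}{\Gamma\bar\mu}.$$

Since $v=O(R^2)$, the Gram matrix of $n_1,n_2$ has entries $1+O(R^2)$ and determinant $4\kappa^2u^2\sim4\kappa^2R^2$. Cramer's rule gives

$$\Lambda_1\sim\frac{\tau(1-1/\Gamma)}{4\kappa^2R^2+e_1+e_2},\qquad\Lambda_1+\Lambda_2=O(1).$$

So $D=-2\kappa\Lambda_1y+O(1)$ has norm of order $1/R$, and the next $\mu$ is again $\bar\mu e$. Using $n_1^TD=\tau-e_1\Lambda_1$, we find

$$\omega:=\frac{n_1^TD}{\kappa R\|D\|}=2+O(1/\Gamma)+o(1).$$

Choose $\Gamma$ and $R_0$ so that $\omega\in[1,3]$.

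The first constraint occurs in (3), and it forces $\|\hat d\|\ge\|D\|^2-O(1)>\|d\|$. So $\hat d=0$. The descent test holds for all $t\le1$. Writing $t\|D\|=h\kappa R$, we have

$$s_1(x+td)=\kappa^2R^2(q+\omega h-h^2).$$

The positive root $\bar h$ of this quadratic satisfies $\max\{1,\sqrt q\}\le\bar h\le3+\sqrt Q$. The unit step is infeasible, so the accepted $h$ lies in $[\beta\bar h,\bar h)$.

If $q\le16/\beta^2$, then $q+\omega h-h^2\le q+9/4<Q-1$. Otherwise $h\ge4$, and $q+\omega h-h^2\le q-4<Q-1$. Since $R^+\ge(1-\kappa h)R$, the choice of $\kappa$ gives $q^+<Q$. Also

$$R^+=(1-\kappa h+o(1))R\le(1-\kappa\beta/2)R,\qquad t=O(R^2).$$

Hence $\sum_kt_k=O(R_0^2)$. If $2<z^0<3$ and $R_0$ is small, then (16) holds at every iteration. The iterates converge to $(0,0,z^*)$ with $z^*\ge1$, which is not a KKT point. ∎

## 6. Conclusions

The nearly singular linear systems of the Qi–Qi method need no repair for global convergence in exact arithmetic, and smoothing them by the KKT residual can destroy convergence. Under assumption (A), limiting the decrease of the multipliers replaces LICQ by CRCQ. For locally Lipschitz constraint gradients, limiting the step size as well replaces it by MFCQ. Theorems 5.2 and 5.3 show that each safeguard strictly enlarges the class of problems covered.

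We have not proved a local convergence rate beyond Remark 2.2. We also do not know whether (S2) alone suffices, or whether the original method can fail from an open set of starting points when all constraints are linear.

## References

[1] F. Alvarez, J. Bolte, O. Brahic, Hessian Riemannian gradient flows in convex programming, SIAM J. Control Optim. 43 (2004) 477–501.

[2] S. Bakhtiari, A.L. Tits, A simple primal-dual feasible interior-point method for nonlinear programming with monotone descent, Comput. Optim. Appl. 25 (2003) 17–38.

[3] L. Chen, Y. Wang, G. He, A feasible active set QP-free method for nonlinear programming, SIAM J. Optim. 17 (2006) 401–429.

[4] O. Hinder, Y. Ye, Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints, arXiv:1807.00404.

[5] R. Janin, Directional derivative of the marginal function in nonlinear programming, Math. Programming Stud. 21 (1984) 110–126.

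[6] X. Jiang, C. He, J. Li, M. Hong, S. Zhang, LUR framework: solving nonconvex inequality-constrained problems with unconstrained algorithms at their optimal rates, arXiv:2612.12556.

[7] W.F. Mascarenhas, The affine scaling algorithm fails for stepsize 0.999, SIAM J. Optim. 7 (1997) 34–46.

[8] E.R. Panier, A.L. Tits, J.N. Herskovits, A QP-free, globally convergent, locally superlinearly convergent algorithm for inequality constrained optimization, SIAM J. Control Optim. 26 (1988) 788–811.

[9] D. Pu, Y. Zhou, H. Zhang, A QP free feasible method, J. Comput. Math. 22 (2004).

[10] H. Qi, L. Qi, A new QP-free, globally convergent, locally superlinearly convergent algorithm for inequality constrained optimization, SIAM J. Optim. 11 (2000) 113–132.

[11] G.W. Stewart, On scaled projections and pseudoinverses, Linear Algebra Appl. 112 (1989) 189–193.

[12] M.J. Todd, A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm, Oper. Res. 38 (1990) 1006–1018.

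[13] D.M. Topkis, A.F. Veinott, On the convergence of some feasible direction algorithms for nonlinear programming, SIAM J. Control 5 (1967) 268–279.

[14] T. Tsuchiya, M. Muramatsu, Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems, SIAM J. Optim. 5 (1995) 525–551.

[15] M. Wei, Supremum and Stability of Weighted Pseudoinverses and Weighted Least Squares Problems, Nova Science, 2001.

[16] H. Zhang, G. Li, H. Zhao, A kind of QP-free feasible method, J. Comput. Appl. Math. 224 (2009).
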